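# Regular Decomposition over all partitions: consistency and resolution of MDL for stochastic block models

Claude

*Autonomous unpublished manuscript*

## Abstract

Regular Decomposition partitions the nodes of a graph by minimizing the length of a block model code. Reittu, Bazsó and Norros proved its consistency for a fixed dense stochastic block model, provided that the competing partitions have no extra blocks or no small blocks. We remove both provisos and let the model vary freely with the size $n$ of the graph. The true partition is the unique minimizer among all partitions once the Hellinger separation of the blocks exceeds an explicit coding cost. For blocks of comparable sizes, this condition is also necessary up to a constant factor. Consequently, the code resolves a dense planted partition into at most order $n^{2/3}(\log n)^{-1/3}$ blocks, and this order is attained. With generic link probabilities and a fixed overhead per encoded integer, it identifies a number of blocks linear in $n$.

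## 1 Introduction

A large graph can often be summarized by grouping its nodes into blocks and recording the link densities between them. The minimum description length (MDL) principle chooses the grouping, and with it the number of blocks, so that the resulting encoding of the graph is as short as possible. Reittu, Bazsó and Norros [10] developed this idea under the name Regular Decomposition.

Their main result, Theorem 4.1 of [10], concerns a stochastic block model with a fixed number $k$ of linear-sized blocks and fixed link probabilities. With high probability, the true partition has the shortest code among partitions into at most $k$ blocks, and among partitions whose blocks are all larger than $\epsilon n$. For refinements with a bounded number of blocks, they show that the code cannot shrink by more than $O(\log n)$, and they leave open whether it can shrink at all.

The MDL program, however, compares all partitions, and a large graph may well have many small blocks. This paper contributes the following:

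(i) an answer to the question above: for a fixed model and any of the standard logarithmic prefix codes for integers covered by Definition 2.1, the true partition is the unique global minimizer;

(ii) a finite-sample theorem in which the number of blocks, their sizes and the link probabilities are arbitrary;

(iii) a converse that matches this theorem up to a constant factor when the block sizes are comparable;

(iv) the resulting resolution limits, which can lie far above $\sqrt n$.

Section 2 gives the definitions and Section 3 the two theorems. They are proved in Sections 4 and 5 and illustrated in Section 6. Estimates that concern a single block or pair of blocks are collected in Appendix A.

### 1.1 Related work

The closest works are [10] and its sequel [7], which also takes relative block sizes bounded away from zero. From [10] we borrow the idea of paying for the number of refinements with the entropy term of the code.

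Wang and Bickel [13] select the number of blocks by penalized likelihood. Cerqueira and Leonardi [2], and recently Cerqueira, Leonardi and Matias [4], dispense with an upper bound on the candidate number and need only diverging degrees. In these works the true number is fixed, and it is the number rather than the partition that is estimated.

For a fixed number of linear-sized blocks, Abbe and Sandon [1] reach the sharp threshold for exact recovery without knowing the parameters. Cerqueira and Leonardi [3] reach it by maximum likelihood, with $k$ known and small candidate blocks excluded. Zhang and Zhou [14] treat assortative models with a known, growing $k$. Van Waaij and Kleijn [12] obtain posterior consistency with an unknown number of blocks as large as $n^\alpha$, for some $\alpha<1/2$. Our constants are not sharp. On the other hand, we know of no earlier identification theorem that covers arbitrary link matrices and an unknown number of blocks of order up to $n$.

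Peixoto [9] derived a resolution limit of order $\sqrt n$ for MDL at fixed average degree. Papamichalis and Ruane [8] found one of order $\sqrt{n/\log n}$ for a conjugate Bayesian criterion. Our result locates the limit of the block model code for general link matrices, and shows that below it the true partition beats every competitor.

## 2 Basics and definitions

### 2.1 Stochastic block models

Let $\xi=\{A_1,\dots,A_k\}$ be a partition of a set $V$ of $n$ nodes, with $n_i=|A_i|\ge2$ for all $i$. Let $D=(d_{ij})$ be a symmetric matrix with entries in $[0,1]$. A *slot* is an unordered pair of distinct nodes. In the random graph $G$, a slot between $A_i$ and $A_j$ is an edge with probability $d_{ij}$, independently of the other slots. The law of $G$ is denoted by $P$.

The *cells* of a partition $\eta$ are the sets $[B,B']$ of slots joining two blocks $B,B'\in\eta$, where $B=B'$ is allowed. A cell $\sigma$ has $N_\sigma\ge0$ slots and $x_\sigma$ edges. We write $X_{ij}$ for the number of edges in $[A_i,A_j]$, and
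$$\mu_{ij}=\mathbb E X_{ij},\qquad \nu_{ij}=n_jd_{ij}.$$

### 2.2 Block model codes

Logarithms are natural. The letter $H$ denotes the entropy of a partition or of a Bernoulli law, and $D_B$ is the Kullback–Leibler divergence of Bernoulli laws. If an integer $x\ge0$ is encoded with length $\lambda(x)$, the block model code of [10] has length
$$L(G|\eta)=\sum_{B\in\eta}\lambda(|B|)+\sum_\sigma\lambda(x_\sigma)+nH(\eta)+\sum_\sigma N_\sigma H(x_\sigma/N_\sigma),\tag{2.1}$$
where $\sigma$ runs over the cells of $\eta$. We call the last sum the *edge part*. Put
$$w(x)=e^{-\lambda(x)},\qquad m_N(x)=\max_{p\in[0,1]}p^x(1-p)^{N-x},\qquad q_N(x)=w(x)\binom Nx m_N(x).$$
Then $e^{-L(G|\eta)}=\pi(\eta)Q_\eta(G)$, where
$$\pi(\eta)=\prod_{B\in\eta}w(|B|)\Big(\frac{|B|}n\Big)^{|B|},\qquad Q_\eta(G)=\prod_\sigma w(x_\sigma)m_{N_\sigma}(x_\sigma).$$

**Definition 2.1.** The function $\lambda$ is *admissible* if there are constants $\frac12<a\le1\le b$ and $0<z<1$ such that
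$$a\log\frac{1+y}{1+x}\le\lambda(y)-\lambda(x)\le b\log\frac{1+y}{1+x}\qquad(0\le x\le y),\tag{2.2}$$
$$\sum_{x=0}^Nq_N(x)\le z\qquad(N\ge0).\tag{2.3}$$
We write $\kappa=\lambda(0)$, which is positive by (2.3), and $\delta=(a-\frac12)/2$.

Every prefix code satisfying (2.2) is admissible. Indeed, $q_N\le w$, and $q_N(1)\le w(1)/2$ for $N\ge2$, so Kraft's inequality gives (2.3) with $z=1-w(2)/2$.

In particular, Rissanen's code [11] is admissible with $a=1$ and $b=4$. Its length is $l^*(x+1)$ plus a normalizing constant, where $l^*$ is the sum of the positive iterated logarithms. Adding a positive constant to $\lambda$ increases $\kappa$ and preserves $a,b,z$.

The computations in [10] drop the constant and use the *nominal* lengths $l^*(x)$ or $\max(0,\log x)$, both taken to be zero at $x=0$. These are not admissible, and we treat them separately in Theorem 3.2.

### 2.3 Separation and cost

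Let $h^2(p,q)=(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2$, and define
$$\Delta_{ij}=\sum_{l=1}^kn_l\,h^2(d_{il},d_{jl}),\qquad \Omega_i=\sum_{l=1}^k\log(2+\mu_{il}),\qquad \omega_i=\log n+\frac{\Omega_i}{n_i}.$$
Here $\Delta_{ij}$ measures how well the links of one node distinguish $A_i$ from $A_j$. The weight $\omega_i$ is the cost of naming a node of $A_i$, plus that node's share of the cost of the edge counts of its block. The decisive ratio is
$$\Psi=\min_{i\ne j}\frac{\Delta_{ij}}{\omega_i+\omega_j}.$$

Finally, let $\ell_{ij}=\log\nu_{ij}$ if $\nu_{ij}\ge100\log n$, and $\ell_{ij}=0$ otherwise. The quantity
$$\Gamma_i=\kappa k+\sum_{j=1}^k\ell_{ij}$$
measures the cost of the new edge counts created by splitting $A_i$.

## 3 Accuracy of identification among all partitions

**Theorem 3.1.** *Let $\lambda$ be admissible. There are positive constants $C_0,c_0$, depending only on $a,b,z$, and $K$, depending also on $\kappa$, with the following properties. For any stochastic block model as in Section 2.1, put*
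$$\varepsilon_i=C_0^k\,e^{-c_0\Gamma_i},\qquad\varepsilon=\sum_i\varepsilon_i .$$

1. *Except with probability at most $e^\varepsilon-1$, every refinement $\eta\neq\xi$ of $\xi$ satisfies $L(G|\eta)>L(G|\xi)$.*

2. *If $k\geq2$ and $\Psi\ge K$, then, except with probability at most $e^\varepsilon/n$, every partition $\eta$ that is not a refinement of $\xi$ satisfies*
$$L(G|\eta)\ge L(G|\xi)+\tfrac1{96}\min_{i\ne j}\Delta_{ij}.$$

3. *For every $\rho\ge1$ there are $K',c'>0$, depending only on $b$ and $\rho$, such that the following holds. Consider models with $n\to\infty$, $k\ge2$, $\max_i n_i\le\rho\min_i n_i$ and $\min_i\Gamma_i\ge K'k$. If $\Psi\le c'$, the probability that $\xi$ is the unique minimizer of $L(G|\cdot)$ tends to zero.*

*Proof.* Claims 1 and 2 are Corollary 4.5. For claim 3, choose $i\ne j$ attaining $\Psi$, with $\omega_i\ge\omega_j$. Then $\Delta_{ij}\le4c'\max(\log n,\Omega_i/n_i)$, so either Proposition 4.6 or Proposition 4.7 applies. ∎

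In each of the following two situations, $\varepsilon\to0$ as $n\to\infty$, and eventually $\min_i\Gamma_i\ge K'k$.

- **(S1)** The function $\lambda$ is any admissible one, and $\nu_{ij}\ge100\log n$ for all $i,j$.
- **(S2)** The matrix $D$ is arbitrary, $k\to\infty$, and $\kappa$ exceeds a constant depending only on $a,b,z$ (and on $\rho$, for claim 3). This is arranged by padding every encoded integer with a fixed number of bits.

In either situation, MDL over all partitions identifies $\xi$ with high probability when $\Psi\ge K$. For comparable block sizes it fails when $\Psi\le c'$. Claim 1 needs no separation at all.

For the models of [10], including those with zero entries in $D$, we obtain the following.

**Theorem 3.2.** *Let $k$ and $D$ be fixed, let the rows of $D$ be distinct, and let $n_i/n\to\gamma_i>0$. The following hold with high probability.*

1. *If $\lambda$ is admissible, $\xi$ is the unique minimizer of $L(G|\cdot)$ among all partitions of $V$.*

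2. *If $\lambda$ is nominal, $\xi$ is the unique minimizer among partitions with at most $c\log n$ blocks. If, moreover, some $d_{ij}$ lies in $(0,1)$, then some partition with at most $C\log n$ blocks has a smaller nominal length than $\xi$. Here $c,C>0$ depend on the model.*

The three claims of Theorem 4.1 in [10] all concern boundedly many blocks. For graphs, they are therefore contained in claim 2, which also rules out the possible gain of order $\log n$. Claim 2 shows in addition that the normalizing constant of the integer code cannot be dropped in a global statement. We do not consider the Poissonian model or the computational cost of the minimization.

## 4 Proof of Theorem 3.1

Below, $C$ and $c$ denote positive constants depending only on $a,b,z$, whereas $C_*$ may also depend on $\kappa$. Their values may change from line to line. A node of $A_i$ has weight $\omega_i$, and $\omega(U)$ is the total weight of a set $U\subseteq V$.

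Given $\eta$, we shall delete a set $U$ of nodes so that what remains of $\eta$ refines what remains of $\xi$. The deletion costs $O(\omega(U))$. A symmetry of $Q_\eta$ then yields a gain of order $\Psi\omega(U)$.

Call $U$ *tidy* if every $A_i$ either is contained in $U$ or satisfies $|A_i\cap U|\le n_i/4$. The index $i$ is *dead* in the first case and *alive* in the second. A superscript minus denotes restriction to $V\setminus U$. For alive $i$ we have $n_i^-=|A_i^-|\ge\max(2,3n_i/4)$.

A *matching* is a set $M$ of disjoint pairs of nodes, each pair taken from two different blocks of $\xi$. Let $\Delta(M)$ be the sum of the corresponding numbers $\Delta_{ij}$.

**Proposition 4.1.** *To every partition $\eta$ one can assign a matching $M=M(\eta)$ and a tidy set $U=U(\eta)$, both empty exactly when $\eta$ refines $\xi$, such that:*

1. *each pair of $M$ is contained in $U$ and in a block of $\eta$;*
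2. *if $M\neq\emptyset$, then $\Delta(M)\ge\Psi\omega(U)/12$;*
3. *if $B\in\eta$ and $B^-\ne\emptyset$, then $B^-$ lies in a single block $A_i$, and*
$$|B|\le2|B^-|,\qquad|B\cap U|\,\omega_i\le2\omega(B\cap U).$$

*Proof.* Among the matchings whose pairs lie within blocks of $\eta$, choose $M$ so that its node set $U_0$ has the largest weight. For $B\in\eta$, the set $B\setminus U_0$ lies in a single $A_i$, since otherwise a pair could be added.

Suppose that $B\setminus U_0$ contains a node $t\in A_i$, and that $\{u,v\}\in M$ lies in $B$. One of its nodes, say $v$, is outside $A_i$. Then $u$ could be replaced by $t$, so $u$ has weight at least $\omega_i$. Hence
$$|B\cap U_0|\,\omega_i\le2\omega(B\cap U_0).\tag{4.1}$$

Form $U_1$ by adding to $U_0$ all blocks $B\in\eta$ with $|B\cap U_0|>|B|/2$. By (4.1), $\omega(U_1)\le3\omega(U_0)$. Form $U$ by adding to $U_1$ all $A_i$ with $|A_i\cap U_1|>n_i/4$. Then $U$ is tidy and $\omega(U)\le12\omega(U_0)$, while $\Delta(M)\ge\Psi\omega(U_0)$. If $B^-\ne\emptyset$, neither enlargement has touched $B\setminus U_0$. Thus $B\cap U=B\cap U_0$, and claim 3 follows. ∎

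The code cannot distinguish two nodes that $\eta$ puts in the same block. The next proposition turns this into an estimate on an event that depends only on $M$, and not on the rest of $\eta$. A *couple* of $M$ is a pair of slots $\{ut,vt\}$ with $\{u,v\}\in M$ and $t\notin\{u,v\}$.

**Proposition 4.2.** *For every matching $M$ there is a set $F_M$ of graphs with $P(F_M^c)\le e^{-\Delta(M)/96}$ such that*
$$\sum_{G\in F_M}\Phi(G)\le e^{-\Delta(M)/48}\sum_G\Phi(G)$$
*for every $\Phi\ge0$ that is invariant under exchanging the states of the two slots of any couple.*

*Proof.* For $M=\emptyset$, take all graphs. Otherwise, give each couple the value $h^2(p,q)$, where $p,q$ are the probabilities of its slots. Since all $n_l\ge2$, the values sum to at least $\Delta(M)/2$. A slot lies in at most two couples, so each couple meets at most two others. A greedy colouring with three colours therefore gives a family of disjoint couples of total value at least $\Delta(M)/6$.

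Let $\bar P$ be the average of $P$ over the group generated by the exchanges in this family. On one couple, the averaging replaces the probabilities $\alpha=p(1-q)$ and $\alpha'=q(1-p)$ by their mean. The Hellinger affinity of the two laws on that couple is thus at most $1-\frac14(\sqrt\alpha-\sqrt{\alpha'})^2$. Writing $p=\sin^2\varphi$ and $q=\sin^2\psi$ with $\varphi,\psi\in[0,\pi/2]$, we get
$$(\sqrt\alpha-\sqrt{\alpha'})^2=\sin^2(\varphi-\psi)\ge1-\cos(\varphi-\psi)=\tfrac12h^2(p,q).$$
By independence, $\sum_G\sqrt{P(G)\bar P(G)}\le e^{-\Delta(M)/48}$.

Put $F_M=\{G:P(G)>e^{\Delta(M)/48}\bar P(G)\}$. Outside $F_M$ we have $P\le e^{\Delta(M)/96}\sqrt{P\bar P}$, which gives the probability bound. On each orbit of the group, $\bar P$ is the mean of $P$, so $F_M$ occupies at most a fraction $e^{-\Delta(M)/48}$ of the orbit. Since $\Phi$ is constant on orbits, the second bound follows. ∎

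For tidy $U$, define
$$R(G)=\frac{P(G)}{Q_\xi(G)},\qquad R_U(G)=\frac{P(G^-)}{Q_{\xi^-}(G^-)},$$
where $P(G^-)$ is the marginal probability of the induced graph. Empty products equal one.

**Proposition 4.3.** *Except with probability at most $1/(3n)$, we have $R\le e^{C_*\omega(U)}R_U$ for all tidy $U$.*

*Proof.* Fix $U\ne\emptyset$ and put $\alpha=1/(b+9)$. The ratio $R/R_U$ is a product of independent factors, one for each cell $[A_i,A_j]$.

If $i$ is dead, the factor is at most $1/w(X_{ij})\le e^\kappa(1+X_{ij})^b$. By Jensen's inequality, its moment of order $\alpha$ is at most $(2+\mu_{ij})^{C_*}$. Note that $\sum_{i\text{ dead}}\Omega_i\le\omega(U)$.

If $i$ and $j$ are alive, the fraction of slots deleted from the cell satisfies
$$f_{ij}\le\frac{|A_i\cap U|}{n_i}+\frac{|A_j\cap U|}{n_j}\le\frac12 .$$
By Lemma A.5, the moment is at most $e^{Cf_{ij}}$. Since $\omega_i\ge(k\log2)/n_i$, these fractions sum to at most $C\omega(U)$.

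Thus $\mathbb E(R/R_U)^\alpha\le e^{C_*\omega(U)}$. With a larger constant, Markov's inequality bounds the failure probability for $U$ by $e^{-4\omega(U)}$. Finally,
$$\sum_{U\ne\emptyset}e^{-4\omega(U)}\le\sum_{t\ge1}n^{-3t}\le\frac1{3n}.\tag{4.2}$$
∎

For tidy $U$ and a set $S$ of alive indices, let $\mathcal H(U,S)$ consist of the partitions $\eta$ with $U(\eta)=U$ for which $\eta^-$ splits exactly the blocks $A_i^-$, $i\in S$. Define
$$W_{U,S}=\sum_{\eta\in\mathcal H(U,S)}\frac{\pi(\eta)}{\pi(\xi)}\,\frac{Q_\eta(G)R_U(G)}{P(G)}\,e^{\Delta(M(\eta))/48}\,1_{F_{M(\eta)}}(G).$$
The next estimate uses the change of measure behind the no-hypercompression inequality [5]. To allow many blocks, we make the cells untouched by $U$ and $S$ cancel exactly.

**Proposition 4.4.** *With $c_0=\delta/4$ and a suitable $C_0$,*
$$\mathbb E\sqrt{W_{U,S}}\le e^{C_*\omega(U)}\prod_{i\in S}\varepsilon_i .$$

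*Proof.* Let $\mathcal P$ be the set of unordered pairs $\{i,j\}$ of alive indices, possibly equal, that meet $S$. Then $|\mathcal P|\le k|S|$. Order each pair so that $i\in S$, and so that $\ell_{ij}\ge\ell_{ji}$ if both indices are in $S$.

Let $\Theta_{ij}$ be the variable of Lemma A.4 for $(A,A')=(A_i^-,A_j^-)$, and put $\Theta=\prod_{\mathcal P}\Theta_{ij}$. The factors are independent functions of $G^-$. Since $n_j^-\ge3n_j/4$, that lemma gives
$$\mathbb E\Theta\le\prod_{\mathcal P}Ce^{-\delta\ell_{ij}}.\tag{4.3}$$

*Removing the indicator.* The two slots of a couple of $M(\eta)$ lie in the same cell of $\eta$, and both meet $U$. Hence Proposition 4.2 applies to $\Phi=Q_\eta R_U/\Theta$, and
$$\mathbb E\frac{W_{U,S}}\Theta\le\sum_{\eta\in\mathcal H(U,S)}\frac{\pi(\eta)}{\pi(\xi)}\sum_G\frac{Q_\eta(G)R_U(G)}{\Theta(G)}.\tag{4.4}$$

*The sum over graphs.* Fix $\eta$, and sum first over the states of the slots meeting $U$, one cell of $\eta$ at a time. A cell $[B,B']$ with $B\subseteq U$ or $B'\subseteq U$ contributes at most $z<1$.

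For any other cell $\sigma=[B,B']$, the sum depends only on the number $x$ of edges in $\sigma^-=[B^-,B'^-]$. Write it as $q'_\sigma(x)/\binom{N_{\sigma^-}}x$. By (2.3) and Lemma A.1,
$$\sum_xq'_\sigma(x)\le z,\qquad q'_\sigma(x)\le\tau_\sigma\,q_{N_{\sigma^-}}(x),\qquad\text{where }\tau_\sigma=\frac{N_\sigma+1}{N_{\sigma^-}+1}.$$
Since $|B|\le2|B^-|$ and $|B'|\le2|B'^-|$, we have $\tau_\sigma\le5$.

The remaining sum, over $G^-$, factorizes over the cells of $\xi^-$. If $[A_i^-,A_j^-]$ has $N$ slots and $x$ edges, its factor in $R_U$ equals $P(X_{ij}^-=x)/q_N(x)$. If $\{i,j\}\in\mathcal P$, this cell is divided into at least two cells of $\eta^-$. Lemma A.3 then bounds its contribution by
$$\sum_xP(X_{ij}^-=x)\,Ce^{-\kappa}=Ce^{-\kappa}.$$
If $\{i,j\}\notin\mathcal P$, it is a single cell $\sigma^-$ of $\eta^-$, with $B^-=A_i^-$ and $B'^-=A_j^-$. Its contribution is at most
$$\tau_\sigma\le\exp\Big(\frac{2|B\cap U|}{n_i^-}+\frac{2|B'\cap U|}{n_j^-}\Big).$$
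By $k/n_i^-\le C\omega_i$ and claim 3 of Proposition 4.1, the product of these last contributions is at most $e^{C\omega(U)}$. Altogether,
$$\sum_G\frac{Q_\eta R_U}\Theta\le e^{C\omega(U)}(Ce^{-\kappa})^{|\mathcal P|}.\tag{4.5}$$

*The sum over partitions.* In $\pi(\eta)$, a block contained in $U$ contributes at most one. Any other block contributes at most $e^{|B\cap U|}w(|B^-|)(|B^-|/n)^{|B^-|}$. In $\pi(\xi)$, by (2.2), a dead block contributes at least $n^{-C_*n_i}$, and an alive block at least $n^{-C|A_i\cap U|}w(n_i^-)(n_i^-/n)^{n_i^-}$. Consequently,
$$\frac{\pi(\eta)}{\pi(\xi)}\le n^{C_*|U|}\prod_{i\in S}\frac1{w(n_i^-)}\prod_{B\in\eta^-,\ B\subseteq A_i^-}w(|B|)\Big(\frac{|B|}{n_i^-}\Big)^{|B|}.$$
A given $\eta^-$ has at most $n^{|U|}$ extensions to $V$. Lemma A.2 therefore yields
$$\sum_{\eta\in\mathcal H(U,S)}\frac{\pi(\eta)}{\pi(\xi)}\le e^{C_*\omega(U)}C^{|S|}.\tag{4.6}$$

*Conclusion.* By the Cauchy–Schwarz inequality, $\mathbb E\sqrt{W_{U,S}}\le(\mathbb E[W_{U,S}/\Theta]\,\mathbb E\Theta)^{1/2}$. Each pair in $\mathcal P$ corresponds to at most two ordered pairs $(i,j)$ with $i\in S$. Hence (4.3)–(4.6) give
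$$\mathbb E\sqrt{W_{U,S}}\le e^{C_*\omega(U)}\prod_{i\in S}C_0^k\exp\Big(-\frac\delta4\sum_{j\text{ alive}}(\kappa+\ell_{ij})\Big).$$
Since $\nu_{ij}\le\mu_{ij}$ for $i\ne j$, the terms missing from $\sum_{i\in S}\Gamma_i$ total at most $\sum_{j\text{ dead}}(\kappa k+\Omega_j)\le C_*\omega(U)$. This proves the proposition. ∎

**Corollary 4.5.** *The probability that some refinement splitting exactly the blocks $A_i$, $i\in S$, has $L(G|\eta)\le L(G|\xi)$ is at most $\prod_{i\in S}\varepsilon_i$. Moreover, claims 1 and 2 of Theorem 3.1 hold.*

*Proof.* We have $W_{\emptyset,S}=\sum_{\eta\in\mathcal H(\emptyset,S)}e^{L(G|\xi)-L(G|\eta)}$. Markov's inequality for $\sqrt{W_{\emptyset,S}}$ gives the first assertion. Summing over $S\ne\emptyset$ gives claim 1.

For claim 2, we intersect three events. The first is that of Proposition 4.3.

The second is that $G\in F_M$ for every matching $M$. There are at most $n^{2t}$ matchings with $t$ pairs, and each has $\Delta(M)\ge2t\Psi\log n$. For $\Psi\ge240$, this event fails with probability at most $\sum_{t\geq1} n^{-3t}\le1/(3n)$.

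The third is that $W_{U,S}\le e^{C_*\omega(U)}$ for all tidy $U\ne\emptyset$ and all $S$. For a large enough constant, Proposition 4.4, Markov's inequality and (4.2) bound its failure probability by $\prod_i(1+\varepsilon_i)/(3n)\le e^\varepsilon/(3n)$.

On the intersection, every $\eta\in\mathcal H(U,S)$ with $U\ne\emptyset$ satisfies, with $M=M(\eta)$,
$$e^{L(G|\xi)-L(G|\eta)}\le\frac R{R_U}\,W_{U,S}\,e^{-\Delta(M)/48}\le e^{C_*\omega(U)-\Delta(M)/48}.$$
Since $\omega(U)\le12\Delta(M)/\Psi$, this is at most $e^{-\Delta(M)/96}$ when $K$ is large enough. ∎

We turn to the converse. For the rest of this section, assume the hypotheses of claim 3 on the block sizes and on the $\Gamma_i$. Constants now depend only on $b$ and $\rho$.

**Proposition 4.6.** *Let $K'$ be large enough and $c'$ small enough. If $\Omega_i\ge n_i\log n$ and $n_i\Delta_{ij}\le4c'\Omega_i$, then merging $A_i$ and $A_j$ shortens the code with high probability.*

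*Proof.* Let $\eta$ be the merged partition. Define $P'$ from $P$ by using the probability $(d_{il}+d_{jl})/2$ between $A_i\cup A_j$ and $A_l$, and $(d_{ii}+d_{ij}+d_{jj})/3$ inside $A_i\cup A_j$. The edge part increases by at most
$$\log\frac{P(G)}{P'(G)}+\sum_\sigma Y_\sigma,\qquad Y_\sigma=N_\sigma D_B(x_\sigma/N_\sigma\,\|\,d_\sigma),$$
where $\sigma$ runs over the $2k-1$ affected cells of $\xi$ and $d_\sigma$ is the link probability of $\sigma$. Chernoff's bound gives $P(Y_\sigma>t)\le2e^{-t}$, so $\mathbb Ee^{Y_\sigma/2}\le3$.

If a slot has probability $p$ under $P$ and $p'$ under $P'$, then $p\le3p'$ and $1-p\le3(1-p')$. Their $\chi^2$ divergence is thus at most $Ch^2(p,p')$. Multiplying over the slots gives $\mathbb E[P(G)/P'(G)]\le e^{Cn_i\Delta_{ij}}$. By Markov's inequality, the edge part increases with high probability by at most $C(n_i\Delta_{ij}+k+\log n)$.

The term $nH(\eta)$ decreases. By (2.2), the integer codes become shorter by at least
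$$\kappa k+a\sum_{l\ne i,j}\log\big(1+\min(X_{il},X_{jl})\big)-Ck .$$
A binomial variable $X$ with mean $\mu$ has $\mathbb E(1+X)^{-1}\le3/(2+\mu)$. Hence the independent ratios $(2+\min(\mu_{il},\mu_{jl}))/(1+\min(X_{il},X_{jl}))$ have means at most 6, and their product is at most $6^kn$ with high probability. Furthermore, $d_{il}\le2d_{jl}+2h^2(d_{il},d_{jl})$ implies
$$\log(2+\mu_{il})\le\log\big(2+\min(\mu_{il},\mu_{jl})\big)+\log(2\rho)+n_in_lh^2(d_{il},d_{jl}).$$
The terms $l=i,j$ contribute $O(\log n)$ to $\Omega_i$. Thus, with high probability and for some constant $C_1$,
$$L(G|\xi)-L(G|\eta)\ge\kappa k+\tfrac12\Omega_i-C_1(k+n_i\Delta_{ij}+\log n).$$

Take $K'=4C_1$ and $c'\le1/(32C_1)$. Since $\Gamma_i\le\kappa k+\Omega_i$, we have $\kappa k+\Omega_i/4\ge C_1k$. The right side is therefore at least $\Omega_i/8-C_1\log n$. This is eventually positive, because $\Omega_i^2\ge(n_i\log n)(k\log2)\ge cn$. ∎

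The remaining case uses the standard reduction to tests on individual nodes; compare [14].

**Proposition 4.7.** *If $\Omega_i\le n_i\log n$ and $\Delta_{ij}\le4c'\log n$ with $c'\le1/200$, then the probability that $\xi$ is the unique minimizer tends to zero.*

*Proof.* From $k\log2\le n_i\log n$ and $n\le\rho kn_i$, all blocks eventually have at least $n^{1/3}$ nodes. Hence $h^2(d_{il},d_{jl})\le n^{-1/3}\log n$ for all $l$.

Choose $r=\lfloor n^{1/10}\rfloor$ disjoint pairs in $A_i\times A_j$. Exchanging the nodes in a subset $J$ of these pairs gives a partition $\xi^J$ and a law $P_J$. The $2^r$ partitions are distinct, so the events that $\xi^J$ is the unique minimizer are disjoint. By symmetry, they all have the same probability $p$ under their respective laws.

Obtain $P'_J$ by giving probability $d_{ii}$ to all slots among the $2r$ chosen nodes. The squared Hellinger distance between $P_J$ and $P'_J$ is $O(r^2n^{-1/3}\log n)=o(1)$. The law $P'_J$ is a product of a factor that does not depend on $J$ and one factor for each pair. The latter is one of two laws $\alpha_0,\alpha_1$, whose affinity is at least $e^{-2\Delta_{ij}}$. By the Cauchy–Schwarz inequality, $\sum\min(\alpha_0,\alpha_1)\ge\frac12e^{-4\Delta_{ij}}$. Therefore
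$$p\le o(1)+2^{-r}\sum_G\max_JP'_J(G)\le o(1)+\big(1-\tfrac14n^{-16c'}\big)^r\to0 .$$
∎

## 5 Proof of Theorem 3.2

In this section, constants may depend on the model and on $\lambda$. We have $\Delta_{ij}\ge cn$ and $\omega_i=O(\log n)$, so $\Psi\to\infty$ if $k\ge2$. The sum $\varepsilon$ is bounded, and $\varepsilon_i\to0$ unless row $i$ of $D$ vanishes.

**A zero row.** Suppose that row $i$ vanishes and that a refinement splits $A_i$ into $r\ge2$ parts. Join these parts again. The edge part is unchanged, and the code for the edge counts does not grow. The code for the sizes grows by at most $C\log r$. The entropy term drops by at least the logarithm of the multinomial coefficient of the part sizes, which is at least $\log n_i+\log(r-1)!$.

For large $n$, joining thus strictly shortens the code, whether $\lambda$ is admissible or nominal. Among the refinements, we need only consider those that leave such a block whole.

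**Claim 1.** By Corollary 4.5, with high probability all these proper refinements have a longer code than $\xi$. Claim 2 of Theorem 3.1 handles the partitions that are not refinements.

**Claim 2.** Let $\lambda$ be nominal, and put
$$\lambda'(x)=\lambda(x+1)-\tfrac14\log(x+1)+\kappa' .$$
This satisfies (2.2) with $a=3/4$. By (A.1), it satisfies (2.3) for a large constant $\kappa'$. Let $L'$ be the corresponding code length. For a partition with $m\le\log n$ blocks,
$$L(G|\eta)=L'(G|\eta)+\tfrac14\Lambda(\eta)+O(m^2),\qquad\Lambda(\eta)=\sum_B\log(1+|B|)+\sum_\sigma\log(1+x_\sigma).$$
We have $\Lambda\ge0$ and $\Lambda(\xi)=O(\log n)$. Partitions that are not refinements are therefore excluded by their margin $cn$ in $L'$.

Now let $\eta$ be a proper refinement as above. By claim 1, we may assume $L'(G|\eta)>L'(G|\xi)$. Some $A_i$ is split into $r\ge\max(2,m/k)$ parts. Choose $j$ with $d_{ij}>0$.

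By the last assertion of Lemma A.4, two facts hold with high probability, simultaneously for all $\eta$. Each part of $A_i$ is a side of a cell in $[A_i,A_j]$ with at least $cn/m$ edges. Also, at least $cn$ edges of $[A_i,A_j]$ lie outside its *leading* cell, the one with the most edges. Hence at least $\max(1,r/2-1)\ge r/4$ non-leading cells have at least $cn/m^2$ edges each. The leading cell has at least $X_{ij}/m^2$ edges.

For the other terms of $\Lambda$ we use the subadditivity of $\log(1+x)$. For large $n$ this gives
$$\Lambda(\eta)-\Lambda(\xi)\ge\frac r4\log\frac{cn}{m^2}-2\log m\ge\frac m{5k}\log n .$$
Thus $L(G|\eta)-L(G|\xi)\ge m\log n/(20k)-Cm^2$, which is positive when $m\le c\log n$ with $c$ small.

Finally, suppose $0<d_{ij}<1$. Turn $t$ nodes of $A_i$ and $t$ other nodes of $A_j$ into singletons. Since $\lambda(0)=\lambda(1)=0$, the first three terms of (2.1) grow by $O(t\log n)$. The $t^2$ slots between the two groups now cost nothing. With high probability, each of them previously cost at least a positive constant, and refitting the other cells cannot increase their cost. The edge part therefore drops by at least $ct^2$. Taking $t$ to be a large multiple of $\log n$ completes the proof. ∎

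## 6 Illustrations

Let all blocks have size $s=n/k$, with $k\ge2$, and assume (S1) or (S2).

**Planted partitions.** Let $d_{ii}=p$ and $d_{ij}=q$ for $i\ne j$. Then $\Delta_{ij}=2sh^2(p,q)$. By Theorem 3.1, MDL identifies $\xi$ if and only if, up to constant factors,
$$s\,h^2(p,q)\gtrsim\log n+\frac ks\log(2+s^2q).$$
For fixed distinct $p,q\in(0,1)$, this reads
$$k\lesssim n^{2/3}(\log n)^{-1/3}.$$
For sparse models with $p\ge2q$ and $s^2q=O(1)$, in situation (S2), it reads $sp\gtrsim\log n$ and $k\lesssim\sqrt{n\cdot sp}$. The latter is a square-root limit of the kind found in [9].

**Generic link probabilities.** Let the entries of $D$ on and above the diagonal be independent and uniform on $[0,1]$, and let $k\to\infty$. Hoeffding's inequality and a union bound give $\min_{i\ne j}\Delta_{ij}\ge cn$ with high probability. On the other hand,
$$\omega_i\le\log n+ns^{-2}\log(2+s^2).$$
Hence $\Psi\ge K$ for large $n$ as soon as $s$ exceeds a constant. In situation (S2), MDL therefore recovers $n/s$ blocks of bounded size exactly, without being told their number, their size or the matrix $D$.

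## Appendix A. Information-theoretic preliminaries

Throughout, $\lambda$ is admissible, and constants depend only on $a,b,z$. Stirling's formula gives, up to absolute constants,
$$\binom Nxm_N(x)\asymp\big(1+\min(x,N-x)\big)^{-1/2}.\tag{A.1}$$

**Lemma A.1.** *If $0\le x\le N'\le N$, then*
$$\sum_y\binom{N-N'}yw(x+y)\,m_N(x+y)\le\frac{N+1}{N'+1}\,w(x)\,m_{N'}(x).$$

*Proof.* Evaluating at the maximizing parameters gives
$$m_{N+1}(x)\le\Big(1-\frac x{N+1}\Big)m_N(x),\qquad m_{N+1}(x+1)\le\frac{x+1}{N+1}\,m_N(x).$$
Since $w$ decreases, summing over the state of one additional slot costs at most a factor $(N+2)/(N+1)$. These factors telescope. ∎

The next two lemmas adapt the familiar "single big jump" bound for convolutions of heavy-tailed sequences.

**Lemma A.2.** *For a set of $s$ nodes, the sum of $\prod_{B\in\zeta}w(|B|)(|B|/s)^{|B|}$ over all its partitions $\zeta$ is at most $Cw(s)$.*

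*Proof.* Put $q_\infty(x)=\lim_Nq_N(x)=w(x)x^xe^{-x}/x!$. Fatou's lemma gives $\sum_xq_\infty(x)\le1$. The partitions into $r$ blocks contribute
$$\frac{w(s)}{r!\,q_\infty(s)}\sum_{\substack{s_1+\dots+s_r=s\\ s_l\ge1}}\ \prod_lq_\infty(s_l).$$
Some $s_l$ is at least $s/r$. For that part, $q_\infty(s_l)\le Cr^{b+1}q_\infty(s)$ by (2.2) and (A.1). The contribution is thus at most $Cw(s)r^{b+2}/r!$, which is summable in $r$. ∎

Suppose that $N$ slots are divided into $r\ge2$ cells of sizes $N_1,\dots,N_r\ge0$, which hold $x_1,\dots,x_r$ edges with total $x$. The *leading* cell is the one with the most edges, ties being broken by a fixed order. Let $y$ be the number of edges outside it, and $y'$ the number of non-edges inside it. Put $v=\min(x,N-x)$ and
$$T=\max\Big\{1,\frac{1+v}{1+y+y'}\Big\},\qquad\theta=T^{1/2}(1+y)^{-\delta}.$$
The factor $T$ accounts for the exceptional case in which the edge set nearly coincides with one cell.

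**Lemma A.3.** *Let $0\le q'_l\le5q_{N_l}$ and $\sum_xq'_l(x)\le z$ for $l=1,\dots,r$. Then, for $0\le x\le N$,*
$$\sum_{x_1+\dots+x_r=x}\frac1\theta\prod_{l=1}^rq'_l(x_l)\le Ce^{-\kappa}q_N(x).$$

*Proof.* At the cost of a factor $r^2$, assume that cell 1 is leading and that $x_2$ is the largest of the other counts. Then $x_1\ge x/r$ and $y\le rx_2$. Put $u=1+x_2$. We have $w(x_1)\le r^bw(x)$, and
$$\frac{1+v}{1+x_1}\le r,\qquad\frac{1+v}{1+y'}\le T\Big(1+\frac y{1+y'}\Big)\le rT\Big(1+\frac u{1+y'}\Big).$$
By (A.1) and (2.2),
$$\frac{q'_1(x_1)}\theta\le Cr^{b+1}q_N(x)\,u^{\delta+1/2}\big[u^{-1/2}+(1+y')^{-1/2}\big],$$
$$q'_2(x_2)\le Ce^{-\kappa}u^{-a}\big[u^{-1/2}+(1+N_2-x_2)^{-1/2}\big].$$
Since $\delta+\frac12-a=-\delta$, the product of these two bounds is at most
$$Cr^{b+1}e^{-\kappa}q_N(x)\,\big(1+\min\{x_2,\ y',\ N_2-x_2\}\big)^{-1-\delta}.$$
For fixed $x_3,\dots,x_r$, the number $y'=N_1-x_1$ equals $x_2$ plus a constant. The last factor therefore has a bounded sum over $x_2$. Summing over the other counts gives at most $z^{r-2}$, and $r^{b+3}z^{r-2}$ is bounded in $r$. ∎

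**Lemma A.4.** *Let $A,A'\subseteq V$ be equal or disjoint, each with at least two nodes. Let the slots of $[A,A']$ be independent edges with probability $d$. Let $\Theta$ be the maximum of $\theta$ over the divisions of $[A,A']$ induced by partitions of $A$ and $A'$ in which $A$ has at least two parts. If $A=A'$, the two partitions are the same. Then $\mathbb E\Theta\le C$.*

*If $\nu=|A'|d\ge75\log n$, then $\mathbb E\Theta\le C\nu^{-\delta}$. In that case, except with probability $Ce^{-\nu/32}$, every node of $A$ has at least $\nu/4$ neighbours in $A'$, and every such division has $y\ge\nu/4$.*

*Proof.* Let $f$ and $g$ be the minima of $y+y'$ and of $y$ over the divisions. By the Cauchy–Schwarz inequality,
$$(\mathbb E\Theta)^2\le\Big(1+\mathbb E\frac{1+v}{1+f}\Big)\,\mathbb E(1+g)^{-2\delta}.\tag{A.2}$$

*The first factor is bounded.* Put $p=\min(d,1-d)$. Then $\mathbb E(1+v)^2\le C(1+Np)^2$, so we may assume that $Np$ exceeds a large absolute constant. Observe that $y+y'$ is the Hamming distance between the edge set and the leading cell.

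If $A\ne A'$, consider the rectangle $A\times A'$ and put $j=2$. If $A=A'$, consider the rectangle between two disjoint subsets of size $\lfloor|A|/2\rfloor$ and put $j=3$. In either case, the rectangle has at least $N/3$ slots and both sides at least $j$. Any cell meets a sub-rectangle in a union of at most $j-1$ node-disjoint complete bipartite graphs.

Starting from $t_1=t_2=j$ and increasing one side at a time, choose dimensions $t_1\times t_2$ that fit in the rectangle and satisfy $1\le pt_1t_2\le5$. The rectangle contains at least $cNp$ slot-disjoint boxes of these dimensions.

If $d\le\frac12$, call a box *bad* when it contains exactly $j$ edges and these are pairwise disjoint. If $d>\frac12$, call it bad when it contains exactly one non-edge. The respective probabilities are
$$j!\binom{t_1}j\binom{t_2}jp^j(1-p)^{t_1t_2-j}\qquad\text{and}\qquad t_1t_2\,p(1-p)^{t_1t_2-1},$$
and both are bounded below by a positive absolute constant.

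Every cell disagrees with the edge set somewhere in each bad box. Thus $f$ dominates a binomial variable with mean at least $cNp$, so $\mathbb E(1+f)^{-2}\le C(Np)^{-2}$. Another application of the Cauchy–Schwarz inequality bounds the first factor in (A.2). In particular, $\mathbb E\Theta\le C$.

*The second factor.* Let $\nu\ge75\log n$. We may assume that $\nu$, and hence $|A'|$, is large. By Chernoff's bound, the probability that some node of $A$ has fewer than $\nu/4$ neighbours in $A'$ is at most $ne^{-\nu/16}\le e^{-\nu/32}$.

If $A=A'$, a subset with at least $|A|/2$ nodes spans on average at least $|A|\nu/10$ edges. The probability that some such subset spans fewer than $\nu/4$ edges is at most $2^{|A|}e^{-|A|\nu/80}\le e^{-\nu/32}$.

Since $A$ is split, the leading cell either misses all slots at some node of $A$, or equals $[B,A\setminus B]$ with $A=A'$. In the latter case it misses all slots inside the larger side. Outside the two exceptional events, we therefore have $g\ge\nu/4$. Hence $\mathbb E(1+g)^{-2\delta}\le C\nu^{-2\delta}$, and (A.2) completes the proof. ∎

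The last lemma uses Hoeffding's comparison theorem [6, Theorem 4]: the expectation of a continuous convex function of the sum of a sample drawn without replacement is at most the corresponding expectation with replacement.

**Lemma A.5.** *Let $N$ independent slots with link probability $d$ contain $X$ edges, and put*
$$R=\frac{d^X(1-d)^{N-X}}{w(X)\,m_N(X)}.$$
*Let $R^-$ be the same quantity after deleting a fixed set of $fN$ slots, where $f\le\frac12$. Then $\mathbb E(R/R^-)^{1/(b+9)}\le e^{Cf}$.*

*Proof.* Condition on $X$, put $p=X/N$, and let $Y$ be the number of deleted edges. Then $R/R^-=F_1F_2F_3$, where
$$F_1=\frac{w(X-Y)}{w(X)},\qquad F_2=\frac{d^Y(1-d)^{fN-Y}}{p^Y(1-p)^{fN-Y}},\qquad\log F_3=(1-f)N\,D_B\Big(\frac{X-Y}{(1-f)N}\,\Big\|\,p\Big).$$
The variable $Y$ is hypergeometric. To bound the expectation of a convex function of $Y$, we may thus replace it by either a $\mathrm{Bin}(X,f)$ or a $\mathrm{Bin}(fN,p)$ variable.

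The first replacement gives
$$\mathbb EF_1^{1/b}\le\mathbb E\frac{X+1}{X+1-Y}\le\frac1{1-f}\le e^{2f}.$$
If $p\in\{0,1\}$, then $F_2\le1$ and $F_3=1$. Otherwise, the second replacement gives $\mathbb EF_2\le1$.

The factor $F_3$ is symmetric in edges and non-edges, so to bound it we may assume $0<p\le\frac12$. Bounding $D_B$ by the $\chi^2$ divergence gives $\log F_3\le4(Y-fX)^2/X$. Let $Z$ be standard normal, and let $\varphi$ be the moment generating function of a centred Bernoulli$(f)$ variable. The first replacement and the identity $e^{t^2/2}=\mathbb Ee^{tZ}$ give
$$\mathbb EF_3^{1/8}\le\mathbb E\,\varphi(Z/\sqrt X)^X .$$
We have $1\le\varphi(t)\le e^{t^2/8}$ and $\varphi(t)-1\le\frac12ft^2e^{|t|}$. Since $\varphi^X-1\le X(\varphi-1)\varphi^X$, it follows that
$$\mathbb EF_3^{1/8}\le1+\tfrac12f\,\mathbb E\big[Z^2e^{|Z|+Z^2/8}\big]\le e^{Cf}.$$
Hölder's inequality with weights $b/(b+9)$, $1/(b+9)$ and $8/(b+9)$ combines the three bounds, uniformly in $X$. ∎
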